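\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\xs}{x_{\star}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{Convergence of Momentum-Accelerated SVRG\\ without a Gradient Variance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The FSVRG method of Shang, Liu, Cheng and Zhuo converges linearly on strongly convex finite sums, and at the rate $\mathcal{O}(1/S^2)$ in the number $S$ of epochs on general convex ones. The existing proofs bound the variance of the gradient estimator by co-coercivity and bring that bound in through Young's inequality. We give a proof that uses none of these three tools. We shift the snapshot by a mean-zero vector that cancels the randomness of the next iterate, and the short argument for deterministic accelerated gradient descent then applies. Both theorems follow with their original constants and their full range of momentum weights, also for mini-batches. The printed statements need a few corrections, which already appear in the later ASVRG paper. We show by examples that they are necessary.
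\end{abstract}

\section{Introduction}
Our subject is the minimization of a regularized average of convex losses,
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \phi(x):=f(x)+g(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
Every $f_i:\R^d\to\R$ is convex and $L$-smooth, $g$ is proper, closed and convex, and a minimizer $\xs$ exists. Shang, Liu, Cheng and Zhuo~\cite{fsvrg} introduced the fast stochastic variance reduced gradient (FSVRG) method for this problem and analyzed it in two cases:
\begin{itemize}
\item Case 1: $\phi$ is $\mu$-strongly convex ($\mu$-SC), as in ridge regression. The rate is linear.
\item Case 2: $\phi$ is only convex, as in the Lasso. The rate is $\mathcal{O}(1/S^2)$ after $S$ epochs.
\end{itemize}

FSVRG descends from SVRG~\cite{svrg}, its proximal form~\cite{proxsvrg}, and Katyusha~\cite{katyusha}, which first accelerated SVRG directly by pulling the iterates toward the snapshot. The closest later works are MiG~\cite{mig} and ASVRG~\cite{asvrg}. They study the same inner iteration, and theirs are the simplest analyses of it that we know. Like~\cite{fsvrg}, they rest on Allen-Zhu's bound for the variance of the gradient estimator~\cite{katyusha}.

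Further work has changed the algorithm while keeping a bound of that kind. Examples are Varag~\cite{varag}, the dual averaging method VRADA~\cite[Lemma~3]{vrada}, the adaptive methods of~\cite[Assumption~5.1]{universal}, and a recent single-loop method~\cite[Lemma~2]{liu}. Other accelerated variance reduced methods have been obtained from online learning~\cite{joulani} and from recursive bounds on the mean squared error of the estimator~\cite{driggs}.

\medskip
\noindent\textbf{Contributions:} The algorithm and the rates below are known. Our contribution is the proof.
\begin{itemize}
\item We prove the one-epoch inequality behind both theorems of~\cite{fsvrg} without estimating the norm of any gradient or gradient error. About the losses we use only that they lie above their tangent planes and below their tangent parabolas. The new device is the shifted snapshot in~\eqref{eq:shift}, which we have not seen elsewhere.
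\item We deduce the theorems for Cases 1 and 2, and their mini-batch versions. No result from the works above is assumed.
\item We identify where the printed statements of~\cite{fsvrg} are false, give counterexamples, and record what the printed update does satisfy.
\end{itemize}

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and
\[
\prox_{\gamma,g}(y):=\mathop{\arg\min}_{u}\ g(u)+\frac1{2\gamma}\|u-y\|^2 .
\]
Given a snapshot $w$ and a uniformly random index $i$, the SVRG estimator of $\nabla f(x)$ is
\begin{equation}\label{eq:estimator}
v_i(x;w):=\nabla f_i(x)-\nabla f_i(w)+\nabla f(w).
\end{equation}
For comparison only, the bound on which the earlier analyses depend is
\begin{equation}\label{eq:variance}
\E\|v_i(x;w)-\nabla f(x)\|^2\le 2L\big[f(w)-f(x)-\ip{\nabla f(x)}{w-x}\big].
\end{equation}
All random variables below take finitely many values, and all iterates lie in the domain of $g$. Every expectation is therefore a finite sum.

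\section{SVRG with Momentum Acceleration}
Algorithm~\ref{alg} is the method to be analyzed. The epoch lengths $m_s$ and weights $\theta_s$ are deterministic. The lengths may grow, as in the choice $m_s=\lceil\rho^{s-1}m_1\rceil$ with $\rho>1$ made in~\cite{fsvrg}.

\begin{algorithm}[ht]
\caption{FSVRG}\label{alg}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\begin{algorithmic}[1]
\REQUIRE $\tx^0\in\operatorname{dom}g$, step size $\eta$, lengths $m_1,\dots,m_S$, weights $\theta_1,\dots,\theta_S$.
\FOR{$s=1,\dots,S$}
\STATE $y^s_0=\tx^{s-1}$ in Case 1 or if $s=1$; otherwise $y^s_0=y^{s-1}_{m_{s-1}}$;
\STATE $x^s_0=(1-\theta_s)\tx^{s-1}+\theta_s y^s_0$; compute $\nabla f(\tx^{s-1})$;
\FOR{$k=1,\dots,m_s$}
\STATE draw a fresh uniform index $i\in\{1,\dots,n\}$;
\STATE $y^s_k=\prox_{\eta/\theta_s,\,g}\big(y^s_{k-1}-(\eta/\theta_s)\,v_i(x^s_{k-1};\tx^{s-1})\big)$;
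\STATE $x^s_k=(1-\theta_s)\tx^{s-1}+\theta_s y^s_k$;
\ENDFOR
\STATE $\tx^s=\frac1{m_s}\sum_{k=1}^{m_s}x^s_k$;
\ENDFOR
\ENSURE $\tx^S$.
\end{algorithmic}
\end{algorithm}

\subsection{Update Rules}
The pseudocode of~\cite{fsvrg} moves $y$ with step $\eta$, whereas its proof uses step $\eta/\theta_s$. That proof also needs $x^s_0$ to be chosen as in line~3. We follow the proof on both points, as ASVRG~\cite{asvrg} does. With the printed step, both theorems of~\cite{fsvrg} fail (Section~\ref{sec:examples}), and Remark~\ref{rem:printed} gives valid replacements.

For smooth $g$, the authors of~\cite{fsvrg} also allow an explicit step along $v_i+\nabla g(x^s_{k-1})$. This is Algorithm~\ref{alg} for the losses $f_i+g$ with zero regularizer. It is therefore covered when $L$ is a smoothness constant for these sums. Some such condition is needed, since an explicit step on $g(x)=\lambda x^2$ overshoots arbitrarily far as $\lambda\to\infty$.

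\subsection{Momentum Weight}
We assume throughout the condition imposed in~\cite[Section~4.3]{fsvrg}, namely $0<L\eta<1/2$ and $0<\theta_s\le 1-L\eta/(1-L\eta)$. Rearranged, it reads
\begin{equation}\label{eq:condition}
0<\theta_s<1,\qquad L+\frac{L}{1-\theta_s}\le\frac1\eta .
\end{equation}
In Case 1 the weight is constant. In Case 2 it is
\begin{equation}\label{eq:weights}
\theta_1=1-\frac{L\eta}{1-L\eta},\qquad
\theta_{s+1}=\frac{\sqrt{\theta_s^4+4\theta_s^2}-\theta_s^2}{2}.
\end{equation}
Thus $t=1/\theta_{s+1}$ is the root greater than $1$ of $t^2-t=1/\theta_s^2$. Since $(t-1)^2\le t^2-t\le(t-\frac12)^2$, we have
\begin{equation}\label{eq:weightfacts}
\frac{1-\theta_{s+1}}{\theta_{s+1}^2}=\frac1{\theta_s^2},\qquad
\frac12\le\frac1{\theta_{s+1}}-\frac1{\theta_s}\le1 .
\end{equation}
In particular the weights decrease, so they all satisfy~\eqref{eq:condition}.

\section{Convergence Analysis}
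We begin with two definitions and then state the inequality from which both theorems follow.

\begin{definition}[Smoothness]
A differentiable function $h$ on $\R^d$ is $L$-smooth when $\nabla h$ is Lipschitz with constant $L$.
\end{definition}

A convex $L$-smooth function satisfies, for all $x,u,w$,
\begin{equation}\label{eq:sandwich}
h(x)+\ip{\nabla h(x)}{u-x}\ \le\ h(u)\ \le\ h(w)+\ip{\nabla h(w)}{u-w}+\frac L2\|u-w\|^2 .
\end{equation}
The lower bound is convexity. The upper bound comes from integrating $\nabla h$ along the segment from $w$ to $u$.

\begin{definition}[Strong Convexity]\label{def:sc}
A function $\psi$ is $\mu$-SC when, for all $u,z$ and $0<t<1$,
\[
\psi((1-t)u+tz)\le(1-t)\psi(u)+t\psi(z)-\frac\mu2t(1-t)\|z-u\|^2 .
\]
\end{definition}

For example, a convex function plus $\frac\mu2\|\cdot-y\|^2$ is $\mu$-SC. From now on, put
\[
\Delta_s:=\E[\phi(\tx^s)-\phi(\xs)],\qquad r^s_k:=\E\|y^s_k-\xs\|^2 .
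\]

\begin{lemma}[One epoch]\label{lem:epoch}
If~\eqref{eq:condition} holds in epoch $s$ of Algorithm~\ref{alg}, then
\begin{equation}\label{eq:epoch}
\Delta_s\le(1-\theta_s)\Delta_{s-1}+\frac{\theta_s^2}{2\eta m_s}\big(r^s_0-r^s_{m_s}\big).
\end{equation}
\end{lemma}

This is the inequality of~\cite[Lemma~1]{fsvrg}. Our proof is in the APPENDIX. It uses~\eqref{eq:sandwich} and the following standard fact.

\begin{lemma}[Quadratic growth]\label{lem:growth}
If $u$ minimizes a proper $\mu$-SC function $\psi$, then $\psi(u)+\frac\mu2\|z-u\|^2\le\psi(z)$ for all $z$.
\end{lemma}

\begin{proof}
The left side in Definition~\ref{def:sc} is at least $\psi(u)$. Subtract $(1-t)\psi(u)$, divide by $t$, and let $t\to0$.
\end{proof}

\subsection{Convergence in Case 1}

\begin{theorem}[Strongly Convex]\label{thm:sc}
Let $\phi$ be $\mu$-SC and let $\theta_s\equiv\theta$ satisfy~\eqref{eq:condition}. Then
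\[
\Delta_S\le\Big(\prod_{s=1}^S\alpha_s\Big)\Delta_0,\qquad
\alpha_s:=1-\theta+\frac{\theta^2}{\mu\eta m_s}.
\]
In particular, the convergence is linear if $\alpha_1<1$ and the $m_s$ are nondecreasing.
\end{theorem}

\begin{proof}
Here $y^s_0=\tx^{s-1}$, so Lemma~\ref{lem:growth} gives $r^s_0\le2\Delta_{s-1}/\mu$. As $r^s_{m_s}\ge0$, inequality~\eqref{eq:epoch} yields $\Delta_s\le\alpha_s\Delta_{s-1}$.
\end{proof}

\subsection{Convergence in Case 2}

\begin{theorem}[Non-Strongly Convex]\label{thm:nsc}
Let the weights be given by~\eqref{eq:weights}, let the $m_s$ be nondecreasing, and put $c:=2/\theta_1-1$. Then
\begin{equation}\label{eq:nsc}
\Delta_S\le\frac{4(1-\theta_1)}{\theta_1^2(S+c)^2}\,\Delta_0+\frac{2}{\eta m_1(S+c)^2}\,\|\tx^0-\xs\|^2 .
\end{equation}
If $L\eta$ is a fixed constant and $m_s=\Theta(n)$ uniformly in $s$, then any accuracy $\varepsilon\in(0,\Delta_0)$ is reached with
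\[
\mathcal{O}\Big(n\sqrt{\Delta_0/\varepsilon}+\sqrt{nL/\varepsilon}\;\|\tx^0-\xs\|\Big)
\]
inner iterations and component gradient evaluations.
\end{theorem}

\begin{proof}
Let $P_s:=(1-\theta_s)\Delta_{s-1}/\theta_s^2+r^s_0/(2\eta m_s)$. Dividing~\eqref{eq:epoch} by $\theta_s^2$ gives
\[
\frac{\Delta_s}{\theta_s^2}+\frac{r^s_{m_s}}{2\eta m_s}\le P_s .
\]
For $s<S$ the left side is at least $P_{s+1}$, by~\eqref{eq:weightfacts}, $r^{s+1}_0=r^s_{m_s}$ and $m_{s+1}\ge m_s$. Hence $\Delta_S\le\theta_S^2P_1$. By~\eqref{eq:weightfacts} again, $2/\theta_S\ge S+c$, which proves~\eqref{eq:nsc}. For the last claim, $\lceil2\sqrt{P_1/\varepsilon}\,\rceil$ epochs suffice, and each costs $\mathcal{O}(n)$.
\end{proof}

Theorem~2 of~\cite{fsvrg} states~\eqref{eq:nsc} with $S+2$ in place of $S+c$. Its proof uses $\theta_1\le2/3$, which is exactly the condition $c\ge2$, so~\eqref{eq:nsc} is at least as strong wherever that proof applies. The step $\eta=1/(3L)$ used there gives $c=3$. For every admissible step we have $c\ge1$, which gives the bound with $S+1$ in~\cite{asvrg}.

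\begin{remark}\label{rem:printed}
An epoch with the printed step $\eta$ is an epoch of Algorithm~\ref{alg} with $\eta\theta_s$ in place of $\eta$, and this smaller value still satisfies~\eqref{eq:condition}. The same proofs therefore apply. They give Theorem~\ref{thm:sc} with $\alpha_s=1-\theta+\theta/(\mu\eta m_s)$. If $\theta_sm_s$ is nondecreasing, they also give~\eqref{eq:nsc} with its last term divided by $\theta_1$.
\end{remark}

\subsection{Convergence with Mini-Batches}
Let $n\ge2$. Replace $v_i$ by its average over a uniformly random set $I$ of $b$ indices, and put $\tau:=(n-b)/(b(n-1))$. The number of inner iterations is still denoted by $m_s$.

\begin{corollary}\label{cor:batch}
Suppose that $0<L\eta<1$ and $0<\theta_s\le1-\tau L\eta/(1-L\eta)$, in place of~\eqref{eq:condition}. Then the mini-batch method satisfies the bound of Theorem~\ref{thm:sc}. It also satisfies~\eqref{eq:nsc} when the recursion~\eqref{eq:weights} starts from $\theta_1=1-\tau L\eta/(1-L\eta)$.
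\end{corollary}

\begin{proof}
The last part of the APPENDIX proves~\eqref{eq:epoch} under this condition. The two deductions from~\eqref{eq:epoch} are unchanged.
\end{proof}

\section{Counterexamples to the Printed Statements}\label{sec:examples}
These examples explain our departures from the wording of~\cite{fsvrg} and play no part in the proofs. All have $n=d=m_1=1$. In those for Case 2 we take $f=0$, $g(x)=|x|$ and $\eta=1$. This $f$ is $L$-smooth for every $L$. To make $L$ the exact constant, add a second coordinate $u$ with loss $Lu^2/2$ and start it at $0$.

\subsection{The Step for $y$}
Suppose that $y$ moves with step $\eta$. For Case 1, take $f(x)=x^2/2$, $g=0$, $L=\mu=1$, $\eta=1/4$ and $\theta=1/8$. The first epoch multiplies the objective by $(31/32)^2$, which exceeds $\alpha_1=15/16$.

For Case 2, take $L=1/3$, so that $\theta_1=1/2$, and let $\tx^0=64$, $\rho=1.04$, $S=16$. No epoch has more than two steps, and each step lowers $y$ by $1$. Hence $\Delta_{16}\ge32$, while the claimed bound is $(8\cdot64+2\cdot64^2)/18^2<27$.

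\subsection{The Denominator $(S+2)^2$}
Take $\tx^0=2$ and $S=1$, and let $L\to0$, so that $\theta_1\to1$. With either step for $y$ we have $\Delta_1\to1$. The bound with $S+2$ tends to $8/9$, so it fails for small $L\eta$. The bound~\eqref{eq:nsc} tends to $1$.

\subsection{Unbounded Epoch Growth}
Take $L=1/3$ and $\tx^0=1$. With either step, $y$ reaches $0$ at once and stays there. By~\eqref{eq:weightfacts},
\[
\Delta_S=\prod_{s=1}^S(1-\theta_s)=2\theta_S^2\ge\frac{2}{(S+1)^2}.
\]
Accuracy $\varepsilon$ thus requires $S\ge\sqrt{2/\varepsilon}-1$. If $m_s=\lceil\rho^{s-1}\rceil$ with fixed $\rho>1$, the number of iterations is exponential in $1/\sqrt\varepsilon$. So $m_1=\Theta(n)$ alone does not give the complexity in Theorem~\ref{thm:nsc}. Capping the growth, as in~\cite{asvrg}, restores it.

\section{Discussion and Conclusion}
In the deterministic method of Auslender and Teboulle~\cite{at}, as analyzed by Tseng~\cite{tseng}, the new iterate is a convex combination of an old point and a proximal point. One splits the tangent model along this combination, bounds the first part by convexity, and bounds the second by optimality of the proximal point. We follow that outline. The obstacle in the stochastic case is that the sampled model is unbiased at fixed points, while the new iterate depends on the sample.

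The proofs in~\cite{fsvrg,mig,asvrg} treat the discrepancy as an error term. They split it by Young's inequality with an auxiliary parameter, derive~\eqref{eq:variance} from co-coercivity~\cite[Theorem~2.1.5]{nesterov}, and then cancel the extra terms that~\eqref{eq:variance} introduces. We evaluate the sampled model at the \emph{mean} of the new iterate, where it is unbiased, and split it there. The only effect is that the old point acquires a mean-zero shift, whose cost is of second order.

The two arguments are related, which explains why their constants agree. Co-coercivity is obtained by optimizing over $u$ in~\eqref{eq:sandwich}, which turns a squared distance into a squared gradient norm. Young's inequality then undoes that conversion. Applying~\eqref{eq:sandwich} at the shifted snapshot makes both steps unnecessary, along with the variance lemma between them.

One further ingredient is borrowed. We view the SVRG estimator as the gradient of a linearly corrected loss, a view familiar from DANE~\cite{dane} and its connection with SVRG~\cite{aide}. We have not treated the non-smooth variant of FSVRG, for which~\cite{fsvrg} states no theorem.

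\section*{APPENDIX: Proof of Lemma~\ref{lem:epoch}}

\begin{proof}
Fix step $k$ of epoch $s$ and condition on the past, so that $\E$ averages over the index $i$ alone. Write $\theta,w,x,y$ for the fixed quantities $\theta_s,\tx^{s-1},x^s_{k-1},y^s_{k-1}$, and $x^+,y^+$ for the random points $x^s_k,y^s_k$. Then $x=(1-\theta)w+\theta y$ and $x^+=(1-\theta)w+\theta y^+$. Put
\[
\bar x:=\E x^+,\qquad D:=\E\|x^+-x\|^2=\theta^2\,\E\|y^+-y\|^2 .
\]
Define the corrected loss and its tangent at $x$ by
\[
h_i(u):=f_i(u)-\ip{\nabla f_i(w)-\nabla f(w)}{u},\qquad
\ell_i(u):=h_i(x)+\ip{\nabla h_i(x)}{u-x}.
\]
The $h_i$ are convex and $L$-smooth, and their average is $f$. Moreover $\nabla h_i(x)=v_i(x;w)$, and $\nabla h_i(w)=\nabla f(w)$ for every $i$.

The \emph{shifted snapshot} is the random point
\begin{equation}\label{eq:shift}
p:=w-\frac{x^+-\bar x}{1-\theta},\qquad\text{so that}\qquad \bar x=(1-\theta)p+\theta y^+ .
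\end{equation}
It has mean $w$, and $(1-\theta)^2\,\E\|p-w\|^2=\E\|x^+-\bar x\|^2=D-\|\bar x-x\|^2\le D$.

Apply the upper bound in~\eqref{eq:sandwich} to $f$ at the base point $x$. Since $\bar x$ is not random and $\ell_i$ is affine,
\begin{equation}\label{eq:split}
\E f(x^+)-\frac{LD}2\le f(x)+\ip{\nabla f(x)}{\bar x-x}
=\E\ell_i(\bar x)=(1-\theta)\,\E\ell_i(p)+\theta\,\E\ell_i(y^+).
\end{equation}
For the first term on the right, apply~\eqref{eq:sandwich} to $h_i$ with $u=p$:
\begin{equation}\label{eq:first}
\E\ell_i(p)\le\E\Big[h_i(w)+\ip{\nabla f(w)}{p-w}+\frac L2\|p-w\|^2\Big]
\le f(w)+\frac{LD}{2(1-\theta)^2}.
\end{equation}
For the second, note that $y^+$ minimizes the $(\theta/\eta)$-SC function $\ell_i+g+\frac\theta{2\eta}\|\cdot-y\|^2$. Use Lemma~\ref{lem:growth} with $z=\xs$, multiply by $\theta$, and average. As $\E\ell_i(\xs)\le\E h_i(\xs)=f(\xs)$, this gives
\begin{equation}\label{eq:second}
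\theta\,\E[\ell_i(y^+)+g(y^+)]\le\theta\phi(\xs)+\frac{\theta^2}{2\eta}\big(\|y-\xs\|^2-\E\|y^+-\xs\|^2\big)-\frac D{2\eta}.
\end{equation}

Add $\E g(x^+)\le(1-\theta)g(w)+\theta\,\E g(y^+)$ to~\eqref{eq:split}, and insert~\eqref{eq:first} and~\eqref{eq:second}. The total coefficient of $D/2$ is $L+L/(1-\theta)-1/\eta$, which is at most $0$ by~\eqref{eq:condition}. Therefore
\[
\E\phi(x^+)\le(1-\theta)\phi(w)+\theta\phi(\xs)+\frac{\theta^2}{2\eta}\big(\|y-\xs\|^2-\E\|y^+-\xs\|^2\big).
\]
Take full expectations and average over $k=1,\dots,m_s$. The distances telescope, and convexity gives $\phi(\tx^s)\le\frac1{m_s}\sum_k\phi(x^s_k)$. This is~\eqref{eq:epoch}.
\end{proof}

\noindent\textbf{Mini-batches.} This part is needed only for Corollary~\ref{cor:batch}. For the analysis, draw $i$ uniformly from the batch $I$, so that $i$ is uniform on $\{1,\dots,n\}$. A subscript $I$ denotes an average over the batch. The point $y^+$ now minimizes the model built from $\ell_I$, and $\E\ell_I(y^+)=\E\ell_i(y^+)$, so~\eqref{eq:second} still holds. Replace~\eqref{eq:shift} by
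\[
p:=w-\frac{a_i}{1-\theta},\qquad a_i:=\E[x^+\mid i]-\bar x .
\]
Then $\E p=w$ and $\bar x=(1-\theta)p+\theta\,\E[y^+\mid i]$. Because $\ell_i$ is affine, \eqref{eq:split} still holds.

Let $A:=\E\|a_i\|^2$. The vectors $a_1,\dots,a_n$ sum to zero, so their mean inner product over pairs of distinct indices is $-A/(n-1)$. Thus $\E\|a_I\|^2=\frac Ab\big(1-\frac{b-1}{n-1}\big)=\tau A$. By the Cauchy--Schwarz inequality,
\[
A=\E\ip{a_i}{x^+-x}=\E\ip{a_I}{x^+-x}\le\sqrt{\tau AD}.
\]
Hence $A\le\tau D$, and~\eqref{eq:first} holds with $\tau D$ in place of $D$. The coefficient of $D/2$ becomes $L+\tau L/(1-\theta)-1/\eta$, which is at most $0$ under the hypothesis of Corollary~\ref{cor:batch}. The value $\theta=1$ can occur only when $b=n$. In that case $a_i=0$, we take $p=w$, and the coefficient is $L-1/\eta<0$. So~\eqref{eq:epoch} follows as before.\qed

\end{document}
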